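\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\proofstep}[1]{\par\smallskip\noindent\textbf{#1}\enspace}
\newcommand{\lr}{\operatorname{lr}}
\newcommand{\vc}{\operatorname{vc}}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S}

\title{List Replicability Is Within a Nearly Logarithmic\\ Factor of the VC Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The list replicability number of a concept class is the least number of
accurate hypotheses on which a learning rule can concentrate its output.
Zhang proved that it is at most $805\ln(2m)\ln(2n)$ for $m$ concepts on $n$
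points. We show that the logarithm of the class size can be replaced by the VC
dimension $v$, at the cost of a factor $\log^2(2\log m/v)$. In particular the
list number lies between $v$ and $O(v\log n\,(\log\log n)^2)$, where the factor
$\log n$ is needed. A dual bound holds as well. Together the two bounds
determine the largest list number of an $m\times n$ sign matrix up to an
absolute constant, for all $m$ and $n$. We also lower the constant $805$ to
$8$. The proof has two parts. An argument in stable homotopy theory reduces
the problem to approximating one convex function by smooth functions with few
positive Hessian eigenvalues. These approximations are then built from the
mutual information of Gaussian channels at a geometric sequence of noise levels.
\end{abstract}

\section{Introduction}
The number of examples needed to learn a binary concept class is governed by
its VC dimension, which can be far smaller than the logarithm of its size.
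List replicability concerns a different resource. Under each realizable
distribution, almost all runs of the learner must end in a short list of
accurate hypotheses. The least possible length of this list is denoted by
$\lr(C)$. The notion is due to Chase, Moran, and Yehudayoff~\cite{CMY} and to
Dixon, Pavan, Vander Woude, and Vinodchandran~\cite{DPVV}.

The VC dimension is a lower bound for $\lr(C)$~\cite[Theorem 3]{CMY}. In the
other direction, Zhang~\cite[Theorem 1.1]{Z} proved that a class of $m$
concepts on $n$ points satisfies
\begin{equation}\label{eq:zhang}
 \lr(C)\le805\ln(2m)\ln(2n),
\end{equation}
which confirmed a conjecture of Blondal, Hatami, Hatami, Lalov, and
Tretiak~\cite{BHHLT}. With the Sauer--Shelah lemma, this leaves a factor of
order $\log^2n$ between the VC dimension and the upper bound. We reduce that
factor to $(\log n)^{1+o(1)}$, and the exponent one is optimal.

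\subsection{Main results}
Throughout, $\log$ has base two and $\ln$ is the natural logarithm.

\begin{theorem}[VC-dimension bound]\label{thm:main}
There is an absolute constant $\kappa$ such that every class
$C\subseteq\{\pm1\}^n$ with $m$ concepts and VC dimension $v\ge1$ satisfies
\[
 \lr(C)\le\kappa\,v\,\log\frac{2n}{v}\,\log^2\frac{2\log m}{v}.
\]
If $C$ has dual VC dimension $v^*\ge1$, then also
\[
 \lr(C)\le\kappa\,v^*\log\frac{2m}{v^*}\,\log^2\frac{2\log n}{v^*}.
\]
\end{theorem}
Since $v\le\log m$ and $x^{-1}\log^2(2x)$ is bounded for $x\ge1$, the first
bound never exceeds a constant multiple of~\eqref{eq:zhang}. It has smaller
order whenever $v=o(\log m)$. The Sauer--Shelah inequality $m\le(en/v)^v$ gives
\begin{equation}\label{eq:sandwich}
 v\le\lr(C)\le O\bigl(v\log n\,(\log\log n)^2\bigr).
\end{equation}
The constant $\kappa$ from our proof is large, and we do not optimize it. When
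only $m$ and $n$ are used, the same method gives a small constant.

\begin{theorem}[Explicit constant]\label{thm:constant}
Every nonempty class $C\subseteq\{\pm1\}^n$ with $m$ concepts satisfies
\[
 \lr(C)\le8\ln m\,\ln(2n)+3\le8\ln(2m)\ln(2n).
\]
\end{theorem}

The next result measures how sharp Theorem~\ref{thm:main} is.

\begin{theorem}[Extremal values]\label{thm:extremal}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item Let $m,n\ge2$, $N=\min\{m,n\}$, and $y=\min\{N,\log\max\{m,n\}\}$. The
largest list number of an $m\times n$ sign matrix is $\Theta(y\log(2N/y))$,
with absolute implied constants.
\item Let $1\le v\le n$ be integers and put $s=\log(2n/v)$. The largest list
number of a class of VC dimension at most $v$ on $n$ points is at most
$\kappa vs\log^2(4s)$. It is at least $vs/72$ if $v\ge s$, and at least
$vs/(8\log(2s))$ if $v\ge\log(2s)$.
\end{enumerate}
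\end{theorem}
The order of~\eqref{eq:zhang} is attained by square matrices and by certain
rectangular families~\cite[Theorem 1.2]{Z}. Part (i) covers every shape. For
example, when $\log m=n/\log n$ the right side of~\eqref{eq:zhang} has order
$n$, whereas the maximum has order $n\log\log n/\log n$.

\subsection{Obstacles to the upper bound}
Let $F(a)$ be the best accuracy of a concept under a distribution $a$ on labeled
points. The realizable distributions form the set $\{F=1\}$. If a smooth
approximation of $F$ has few positive Hessian eigenvalues, Morse theory shows
that its superlevel sets have small homotopy dimension. Two difficulties arise
in using this observation.

The first is topological. Small homotopy dimension does not directly give a
learner, whose outputs must respect all frequent labels simultaneously. We
show that it does remove the \emph{stable} obstruction to choosing such outputs.
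What remains is a problem of the same kind with twice the connectivity, so the
argument can be repeated.

The second is analytic. The usual smoothing of a maximum of $m$ linear
functions costs a factor $\ln m$. A class of small VC dimension has small nets,
but they depend on $a$, and a net that moves with $a$ can contribute positive
curvature. We replace nets by the information that a noisy observation carries
about a random concept. This quantity is bounded in terms of covering numbers
and is concave in $a$.

\subsection{Relation to earlier work}
The closest work is~\cite{Z}. Its Section 1.4 describes the earlier bounds of
order $\log^2m\log n$ and the bounds in terms of Littlestone dimension, which are
incomparable with ours. The proof of~\eqref{eq:zhang} builds compatible sets in
the faces of a cube, in stages with growing Morse allowances. Our doubling
argument replaces that construction, but it keeps the idea of allowing more
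eigenvalues at later stages. The truncation of masses in Lemma~\ref{lem:rule}
is also taken from~\cite{Z}, and entropy regularization on both rows and columns
occurs there in the two-sided Gibbs model.

The use of a trace estimate to bound Morse indices in this setting is due to
Frick, Hosseini, Myzelev, Narnapatti, and Vasileuski~\cite{FHMNV}. For the
$\mathbb Z_2$-index of the sign complex they obtain $O(v\log^2n)$
(Corollary 13) and $O_v((\log m\log n)^{v/(v+1)})$ (Remark 8). The index is at
most $2\lr-1$~\cite[Theorem 1.1]{BHHLT}. Hence~\eqref{eq:sandwich} also improves
these index bounds, as functions of $n$, for every fixed $v\ge2$.

Among the tools, the stable Euler class of a fibration is treated by Klein and
Williams~\cite[Section 3]{KW}. Lemma~\ref{lem:transform} is modeled on the
equivalence between the Leray conditions for links and for induced
subcomplexes~\cite{KM}. Lemma~\ref{lem:morse} is the exhaustion argument of
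Andreotti and Frankel~\cite{AF}. Summing mutual informations over scales is a
form of chaining, as in~\cite{AAV}. The Gaussian observation process is the one
underlying Eldan's stochastic localization; see~\cite{EM}.

The lower bounds in Theorem~\ref{thm:extremal} are parameter choices in known
constructions: Hanner polytopes~\cite{FLM,Milo,Z} and the product classes
of~\cite{CMW}. For symmetric polytopes, an analogue of the refinement in part (i)
is due to Barvinok~\cite{Bar}.

\subsection{Organization}
Section~\ref{sec:def} contains the definitions, Section~\ref{sec:overview}
outlines the proof, and Section~\ref{sec:open} records what is left open.
Sections~\ref{sec:sections} and~\ref{sec:doubling} give the topological part.
Theorem~\ref{thm:constant} is proved in Section~\ref{sec:entropy},
Theorem~\ref{thm:main} in Sections~\ref{sec:gauss} and~\ref{sec:upper}, and
Theorem~\ref{thm:extremal} in Section~\ref{sec:hanner}.

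\section{Definitions and basic facts}\label{sec:def}
Let $C\subseteq\{\pm1\}^n$ be nonempty, with $n\ge1$. The elements of
$W=[n]\times\{\pm1\}$ are called \emph{literals}, and $h\in\{\pm1\}^n$
\emph{satisfies} $(j,b)$ if $h(j)=b$. A set of literals is \emph{consistent} if
some $h\in\{\pm1\}^n$ satisfies all of them, and \emph{realizable} if some
$c\in C$ does. For a finite set $V$, let $\Delta(V)$ be the simplex of
distributions on $V$ and $\Delta^\circ(V)$ its relative interior, with
$\Delta(\varnothing)=\varnothing$. Let $\Delta_C\subseteq\Delta(W)$ consist of
the distributions with realizable support. The \emph{loss} of $h$ under $\mu$ is
the mass of the literals that $h$ does not satisfy.

\begin{definition}[List replicability]
The \emph{list number} $\lr(C)$ is the least $d$ such that for each
$\varepsilon>0$ some rule, possibly randomized, from samples to $\{\pm1\}^n$ has
the following property. For every $\delta>0$ there is a sample size at which,
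for every $\mu\in\Delta_C$, some $d$ or fewer hypotheses of loss at most
$\varepsilon$ together have output probability at least $1-\delta$.
\end{definition}
This is the quantity studied in~\cite{Z}. The list number of a sign matrix is
that of its set of rows. It is unchanged when rows or columns are
repeated~\cite[Section 12.3]{Z}. We write $\vc(C)$ for the VC dimension and
$\vc^*(C)$ for that of the transposed matrix. We use Haussler's packing bound in
the following form.

\begin{theorem}[{\cite[Corollary 1]{Hau}}]\label{thm:haussler}
Let a class have VC dimension $d$, and fix a distribution on its domain and
$0<\delta\le1$. There are at most $e(d+1)(2e/\delta)^d$ concepts such that every
concept differs from one of them on a set of measure at most $\delta$.
\end{theorem}

Define $A\in\{0,1\}^{C\times W}$ by $A_{cw}=1$ if and only if $c$ satisfies $w$,
and put
\[
 F(a)=\max_{c\in C}(Aa)_c\qquad(a\in\Delta(W)).
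\]
Let $o_j$ be the uniform distribution on $\{(j,+1),(j,-1)\}$. Then $F$ is
convex, $F=1$ on $\Delta_C$, and $(Ao_j)_c=1/2$ for all $c$ and $j$.

\begin{definition}[Distance to $k$-concavity]
A smooth function on an open subset of an affine space is \emph{$k$-concave} if
at each point its Hessian has at most $k$ positive eigenvalues. Equivalently,
the Hessian is nonpositive on a subspace of codimension at most $k$. For a
continuous $G:\Delta(W)\to\mathbb R$, put
\[
 \alpha_k(G)=\inf_E\ \bigl[\sup(E-G)-\inf(E-G)\bigr],
\]
where $E$ ranges over the $k$-concave functions on $\Delta^\circ(W)$.
\end{definition}
Restriction to an affine subspace preserves $k$-concavity.

\section{Overview of the proof of the upper bound}\label{sec:overview}
\subsection{The topological reduction}
All the topology is contained in one statement.

\begin{theorem}[Transfer theorem]\label{thm:transfer}
Let $G:\Delta(W)\to\mathbb R$ be continuous and convex, with $G\ge1$ on
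$\Delta_C$ and $G(o_j)\le\tau$ for all $j$. If an integer $q\ge1$ satisfies
\[
 \sum_{i\ge0}\alpha_{2^iq}(G)<1-\tau,
\]
then $\lr(C)\le q+2$.
\end{theorem}
To prove it, attach to each consistent set $S$ the space of mixtures of at most
$q+2$ hypotheses satisfying $S$. These spaces are $q$-connected, and a coherent
choice of points in them gives a learner. We seek such a choice over the sets
$S$ with $G\ge t$ on $\Delta(S)$. Raising $t$ by slightly more than
$\alpha_k(G)$ allows us to replace $k$-connected spaces by $2k$-connected ones.
We start just above $t=\tau$, and all obstructions disappear before $t$ exceeds
one.

\subsection{The two approximations}
For Theorem~\ref{thm:constant}, $G$ is a soft maximum, and the approximations
are obtained by adding multiples of the entropy of $a$. For
Theorem~\ref{thm:main} we write $F(a)=\max_\pi\pi^{\mathsf T}Aa$, with
$\pi\in\Delta(C)$, and add a regularizer inside the maximum. Its main term
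averages, over $L$ geometrically spaced values of $\lambda$, the information that
a Gaussian observation of strength $\lambda a$ carries about $c\sim\pi$, divided
by $\lambda$. The scales run from about $v$ to about $\log m$, so $L$ has order
$\log(2\log m/v)$. A martingale decomposition bounds the relevant trace by
$O(vL^2)$, in place of $O(\log m)$.

\section{Summary and open questions}\label{sec:open}
The largest ratio $\lr(C)/\vc(C)$ on $n$ points is $(\log n)^{1+o(1)}$, and the
largest list number for a given matrix shape is known up to a constant. We do
not know whether the last factor in Theorem~\ref{thm:main} can be deleted. If it
can, then $vs$ is the exact order in Theorem~\ref{thm:extremal}(ii) for all
$v\ge s$. For $v<\log(2s)$ our lower bounds do not apply, and we do not determine
the growth in $n$. As in~\cite{Z}, the results concern the length of the list, and
we give no useful bound on the sample size.

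\section{From sections to learning rules}\label{sec:sections}
A \emph{complex} is a family $K\subseteq2^W$ that contains $\varnothing$ and is
closed under subsets. Its realization is $|K|=\bigcup_{S\in K}\Delta(S)$. A
\emph{diagram} $Z$ on $K$ is a contravariant functor, so it has maps
$Z(T)\to Z(S)$ for $S\subseteq T$. Diagrams take values in the
$\infty$-category of spaces or of spectra~\cite{HTT,HA}. Thus all limits, fibers,
and cofibers are meant in the homotopy sense. A $k$-connected space is nonempty.

A \emph{section} of a diagram of spaces is a point of its homotopy limit.
Sections can be pushed forward along maps of diagrams. Every diagram of spaces
is equivalent to a strictly commuting one~\cite[Section 4.2.4]{HTT}, and for
these there is a concrete description~\cite[Chapter XI]{BK}. Let $O_S$ be the
order complex of $\{T\in K:T\supseteq S\}$. A section is a family of continuous
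maps $O_S\to Z(S)$ compatible with the inclusions $O_T\subseteq O_S$ and the maps
$Z(T)\to Z(S)$.

\begin{lemma}\label{lem:high}
A diagram of $|W|$-connected spaces on a complex has a section.
\end{lemma}
\begin{proof}
Choose the maps in order of decreasing $|S|$. The space $O_S$ is the cone, with
apex $S$, over $\bigcup_{T\supsetneq S}O_T$. The maps already chosen agree on
overlaps, since $O_T\cap O_{T'}$ is $O_{T\cup T'}$ or empty. They define a map
from the base of the cone to $Z(S)$. The base has dimension less than $|W|$, so
this map extends over the cone.
\end{proof}

For a consistent set $S$, let $Z^q(S)$ be the space of distributions supported on
at most $q+2$ hypotheses, all satisfying $S$. It is the $(q+1)$-skeleton of a
nonempty simplex, so it is $q$-connected. With the inclusion maps, $Z^q$ is a
diagram on every complex of consistent sets.

\begin{lemma}[Section-to-rule conversion]\label{lem:rule}
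Let $K$ be a complex of consistent sets that contains all realizable sets. If
$Z^q$ has a section on $K$, then $\lr(C)\le q+2$.
\end{lemma}
\begin{proof}
\proofstep{A continuous choice of mixtures.}
A section is a continuous map $\sigma:O_\varnothing\to Z^q(\varnothing)$ with
$\sigma(O_S)\subseteq Z^q(S)$. Barycentric subdivision identifies $|K|$ with the
order complex of the nonempty faces, a subspace of $O_\varnothing$. A point
$\nu\in|K|$ then lies in the simplex spanned by the nonempty sets
$\{w:\nu_w\ge x\}$, $x>0$. Hence $\nu\in O_{\{w\}}$ whenever $w$ has maximal mass
under $\nu$.

Fix $\varepsilon>0$. For $\mu\in\Delta_C$, let $\nu(\mu)\in|K|$ be proportional to
$(\min\{\mu_w,\varepsilon/n\})_w$, and put $p(\mu)=\sigma(\nu(\mu))$. A literal
with $\mu_w\ge\varepsilon/n$ has maximal mass under $\nu(\mu)$, so every
hypothesis in the support of $p(\mu)$ satisfies it. At most $n$ literals have
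positive mass, so all these hypotheses have loss at most $\varepsilon$.

\proofstep{The rule.}
Given a sample with empirical distribution $\widehat\mu\in\Delta_C$, draw the
output from $p(\widehat\mu)$. On other samples return any fixed hypothesis. Take
the support of $p(\mu)$ as the list of $\mu$. The output misses this list with
probability at most $\E\|p(\widehat\mu)-p(\mu)\|_1$. The map $p$ is uniformly
continuous on the compact set $\Delta_C$, and $\widehat\mu\to\mu$ in probability
uniformly in $\mu$. So this expectation tends to zero uniformly as the sample
size grows.
\end{proof}

\section{Doubling the connectivity}\label{sec:doubling}
In this section $G:\Delta(W)\to\mathbb R$ is continuous and convex. For
$t\in\mathbb R$ put
\[
 X_t=\{a\in\Delta(W):G(a)\ge t\},\qquad
 K_t=\{S\subseteq W:\Delta(S)\subseteq X_t\}.
\]
For $X\subseteq\Delta(W)$ and $V\subseteq W$, write $X[V]=X\cap\Delta(V)$. Call
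$X$ \emph{$k$-thin} if every $X[V]$ is weakly equivalent to a CW complex, possibly
empty, of dimension at most $k$.

\subsection{Superlevel sets}
\begin{lemma}[A thin set between two levels]\label{lem:morse}
If $\epsilon>\alpha_k(G)$, then for every $t$ there is a $k$-thin set $X$ with
$X_{t+\epsilon}\subseteq X\subseteq X_t$.
\end{lemma}
\begin{proof}
Choose a $k$-concave $E$ such that $E-G$ has oscillation less than $\epsilon$.
Precompose $E$ with a slight contraction toward the barycenter and add a
constant. As $G$ is uniformly continuous, we may then assume that $E$ is
$k$-concave on a neighborhood of $\Delta(W)$ and that $0<E-G<\epsilon$ on
$\Delta(W)$. The set $X=\{a\in\Delta(W):E(a)>t+\epsilon\}$ satisfies both
inclusions.

Fix $V\ne\varnothing$ and put $U=X\cap\Delta^\circ(V)$. Since $X[V]$ is open in
$\Delta(V)$, a compact subset of it can be pushed into $U$ by a slight contraction
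toward the barycenter of $\Delta(V)$. So $U\subseteq X[V]$ is a weak equivalence.
On $U$ consider
\[
 \varphi(a)=-\ln(E(a)-t-\epsilon)-\sum_{w\in V}\ln a_w .
\]
It is bounded below and has compact sublevel sets. Its second derivative in a
direction $\xi$ is
\[
 -\frac{\nabla^2E(\xi,\xi)}{E-t-\epsilon}
 +\frac{\langle\nabla E,\xi\rangle^2}{(E-t-\epsilon)^2}
 +\sum_{w\in V}\frac{\xi_w^2}{a_w^2}.
\]
This form is positive definite on a subspace of codimension at most $k$. Adding a
generic linear function makes $\varphi$ a Morse function without changing any of
these properties. All its critical points have index at most $k$, so $U$ has the
homotopy type of a CW complex of dimension at most $k$~\cite[Theorem 3.5]{Mil}.
\end{proof}

\begin{lemma}\label{lem:convex}
For all $t$ and $V$, the inclusion $|K_t|[V]\subseteq X_t[V]$ is a homotopy
equivalence.
\end{lemma}
\begin{proof}
For $S\notin K_t$, continuity gives $p_S\in\Delta^\circ(S)$ with $G(p_S)<t$. The
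set $\{G<t\}$ is convex, so a ray from $p_S$ that has left it does not return.
Radial motion away from $p_S$ is therefore a deformation retraction of $X_t[S]$
onto $X_t\cap\partial\Delta(S)$. If $|S|=1$, both sets are empty. Apply these
retractions to the sets $S\subseteq V$ outside $K_t$, in order of decreasing
size. What remains is $|K_t|[V]$.
\end{proof}

\subsection{From thin sets to diagrams of spectra}
A thin set need not be a union of faces, so we cannot restrict a diagram to it.
The next lemma supplies a substitute. We write $\Sph$ for the sphere spectrum and
for the constant diagram with this value. A spectrum is $d$-connected if its
homotopy groups vanish in all degrees at most $d$. A diagram of spectra on a
complex $K$ can be \emph{extended by zero} to $2^W$. This is the left adjoint of
restriction, and it identifies diagrams on $K$ with diagrams on $2^W$ that vanish
outside $K$.

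\begin{lemma}[The diagram of a subset]\label{lem:transform}
To each $X\subseteq\Delta(W)$ one can assign a diagram of spectra $D_X$ on $2^W$
and a map $D_X\to\Sph$, functorially for inclusions of subsets, so that:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item $D_X(S)\to\Sph$ is an equivalence if $\Delta(S)\subseteq X$;
\item $D_{X_t}(S)\simeq0$ if $S\notin K_t$;
\item if $X$ is $k$-thin, where $k\ge0$, then every map from $D_X$ to a diagram of
$(k+1)$-connected spectra is null-homotopic.
\end{enumerate}
\end{lemma}
\begin{proof}
\proofstep{Construction.}
Consider the covariant functor
\[
 B(V)=\operatorname{cofib}\bigl(\Sigma^\infty_+X[V]\to\Sph\bigr)
\]
on $2^W=\{0<1\}^W$. In each coordinate in turn, replace an arrow $f:B_0\to B_1$ by
the arrow
\[
 D_1=\operatorname{fib}(f)\longrightarrow D_0=B_0,
\]
which points the other way. The result is a diagram $D_X$. Its value at $S$ is the
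iterated fiber of the cube $(B(V))_{V\subseteq S}$, that is, its total fiber. In
particular $D_X(\varnothing)=B(\varnothing)=\Sph$, and the structure maps to this
value define $D_X\to\Sph$.

\proofstep{Proof of (a).}
If $\Delta(S)\subseteq X$, then $B(V)\simeq0$ for $\varnothing\ne V\subseteq S$. So
the total fiber maps by an equivalence to $B(\varnothing)$.

\proofstep{Proof of (b).}
By Lemma~\ref{lem:convex} we may replace $X_t$ by $X=|K_t|$. For $S\notin K_t$, the
space $X[S]$ is the union of its subcomplexes $X[V]$ with $V\subsetneq S$. These
satisfy $X[V]\cap X[V']=X[V\cap V']$, so the union is their homotopy colimit. Thus
the cube $(\Sigma^\infty_+X[V])_{V\subseteq S}$ is cocartesian. So is the constant
cube $\Sph$, because $S\ne\varnothing$. Hence $(B(V))_{V\subseteq S}$ is
cocartesian. A cocartesian cube of spectra is
cartesian~\cite[Proposition 1.2.4.13]{HA}, so its total fiber vanishes.

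\proofstep{Maps to a diagram supported at one set.}
Fix $S\subseteq W$. For a diagram $D$ on $2^W$, define a spectrum $\partial_SD$ as
follows. In each coordinate $w\in S$ keep the term $D_1$, and in each coordinate
$w\notin S$ take the cofiber of $D_1\to D_0$. In one coordinate these two
operations are left adjoint to $M\mapsto(M\to0)$ and to $M\mapsto(0\to M)$,
respectively. Therefore, if a diagram $M$ vanishes away from $S$, then
\begin{equation}\label{eq:adjoint}
 [D,M]=[\partial_SD,M(S)],
\end{equation}
where brackets denote homotopy classes of maps.

Fibers and cofibers taken in different coordinates commute, because finite limits
and finite colimits of spectra commute. Moreover, the cofiber of
$\operatorname{fib}(f)\to B_0$ is $B_1$. It follows that $\partial_SD_X$ is the
total fiber of the cube
\begin{equation}\label{eq:cube}
 \bigl(B(T\cup(W\setminus S))\bigr)_{T\subseteq S}.
\end{equation}

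\proofstep{Proof of (c).}
Call a spectrum $P$ \emph{low} if $[P,M]=0$ for every $(k+1)$-connected spectrum
$M$. If $X$ is $k$-thin, each $B(V)$ has a cell structure of dimension at most
$k+1$, so it is low. The fiber of a map $P\to P'$ of low spectra is low, by the
exact sequence
\[
 [P,M]\to[\operatorname{fib},M]\to[P',\Sigma M].
\]
By~\eqref{eq:cube}, every $\partial_SD_X$ is low.

Now let $M$ be a diagram of $(k+1)$-connected spectra. List the subsets of $W$ as
$S_1,S_2,\ldots$ in order of increasing size. Let $M_i$ be the extension by zero of
the restriction of $M$ to the complex $\{S_1,\ldots,S_i\}$, and let $M_0=0$. The
cofiber of $M_{i-1}\to M_i$ vanishes away from $S_i$, and its value there is
$M(S_i)$. By~\eqref{eq:adjoint}, every map from $D_X$ to this cofiber is null.
Induction gives $[D_X,M_i]=0$ for all $i$, and the last $M_i$ is $M$.
\end{proof}

\subsection{One doubling step}
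\begin{proposition}[Doubling]\label{prop:doubling}
Let $k\ge1$ and $\epsilon>\alpha_k(G)$. For every diagram $Z$ of $k$-connected
spaces on $K_t$, there is a diagram $Z'$ of $2k$-connected spaces on
$K_{t+\epsilon}$ with a map $Z'\to Z|_{K_{t+\epsilon}}$.
\end{proposition}
\begin{proof}
\proofstep{The stable Euler class vanishes.}
On $K_t$, form the cofiber sequence of diagrams
\[
 \Sigma^\infty_+Z\longrightarrow\Sph\xrightarrow{\ \chi\ }M .
\]
A base point in $Z(S)$ identifies $M(S)$ with $\Sigma\Sigma^\infty Z(S)$, so $M(S)$
is $(k+1)$-connected. By parts (a) and (b) of Lemma~\ref{lem:transform}, $D_{X_t}$
is the extension by zero of the constant diagram $\Sph$ on $K_t$. Extending $\chi$
by zero therefore gives a map $D_{X_t}\to\overline M$ on $2^W$, where $\overline M$
again has $(k+1)$-connected values.

Take $X$ from Lemma~\ref{lem:morse}. The composite $D_X\to D_{X_t}\to\overline M$
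is null by part (c). On $K_{t+\epsilon}$ its first arrow is an equivalence by
part (a). Hence $\chi$ is null on $K_{t+\epsilon}$. From now on all diagrams are
restricted to this complex.

\proofstep{The new diagram.}
Since $\chi$ is null, the identity of $\Sph$ lifts to a map
$\Sph\to\Sigma^\infty_+Z$. Let $\widetilde Z(S)$ be the fiber of
$\Omega^\infty\Sigma^\infty_+Z(S)\to\Omega^\infty\Sph$ over the unit. By
adjunction, the lift and its defining homotopy form a section $*\to\widetilde Z$.
The natural map $Z\to\Omega^\infty\Sigma^\infty_+Z$ lies over
$*\to\Omega^\infty\Sph$, so it induces a map $Z\to\widetilde Z$. Define $Z'$ to be
the pullback $*\times_{\widetilde Z}Z$.

Fix $S$ and a base point in $Z(S)$. The splitting
$\Sigma^\infty_+Z(S)\simeq\Sph\vee\Sigma^\infty Z(S)$ identifies
$Z(S)\to\widetilde Z(S)$ with the stabilization map
$Z(S)\to\Omega^\infty\Sigma^\infty Z(S)$. By the Freudenthal suspension theorem,
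this map is bijective on $\pi_i$ for $i\le2k$ and surjective on $\pi_{2k+1}$. Its
fiber $Z'(S)$ is therefore $2k$-connected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Choose $r$ with $2^rq\ge|W|$. By hypothesis there are levels
$\tau<t_0<\cdots<t_r\le1$ with $t_{i+1}-t_i>\alpha_{2^iq}(G)$. Since $G(o_j)<t_0$
for every $j$, all members of $K_{t_0}$ are consistent. So $Z^q$ is a diagram of
$q$-connected spaces on $K_{t_0}$. Applying Proposition~\ref{prop:doubling} $r$
times gives a diagram of $2^rq$-connected spaces on $K_{t_r}$ that maps to $Z^q$.
It has a section by Lemma~\ref{lem:high}, and hence $Z^q$ has a section on
$K_{t_r}$. This complex contains every realizable set, because $G\ge1$ on
$\Delta_C$. Lemma~\ref{lem:rule} completes the proof.
\end{proof}

\section{Entropy and the explicit constant}\label{sec:entropy}
We count eigenvalues by a trace, as in~\cite[Lemma 5]{FHMNV}. The letter $H$
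denotes Shannon entropy, with natural logarithms.

\begin{lemma}\label{lem:trace}
Let $T$ be a positive semidefinite matrix, let all $a_j>0$, and let $\beta>0$. The
form $\xi^{\mathsf T}T\xi-\beta\sum_j\xi_j^2/a_j$ is nonpositive on a subspace of
codimension at most $\beta^{-1}\sum_ja_jT_{jj}$.
\end{lemma}
\begin{proof}
The matrix $(\sqrt{a_ia_j}\,T_{ij})$ is positive semidefinite with trace
$\sum_ja_jT_{jj}$. The number of its eigenvalues above $\beta$ is at most this
trace divided by $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
If $m=1$, then $\lr(C)=1$. Otherwise put $\Lambda=4\ln m$ and
\[
 G(a)=\Lambda^{-1}\ln\sum_{c\in C}\exp(\Lambda(Aa)_c).
\]
This function is convex, $G\ge F=1$ on $\Delta_C$, and $G(o_j)=3/4$. Its Hessian is
$\Lambda$ times the covariance matrix of a random row of $A$. Its diagonal entries
are therefore at most $\Lambda/4=\ln m$. The Hessian of $H(a)$ is
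$-\sum_w\xi_w^2/a_w$, so $G+k^{-1}(\ln m)H$ is $k$-concave by
Lemma~\ref{lem:trace}. Since $0\le H\le\ln(2n)$,
\[
 \alpha_k(G)\le\frac{\ln m\,\ln(2n)}k,\qquad
 \sum_{i\ge0}\alpha_{2^iq}(G)\le\frac{2\ln m\,\ln(2n)}q .
\]
The sum is less than $1/4$ for $q=\lfloor8\ln m\,\ln(2n)\rfloor+1$.
Theorem~\ref{thm:transfer} gives the first inequality, and the second follows from
$8(\ln2)^2>3$.
\end{proof}

\section{Regularization by Gaussian channels}\label{sec:gauss}
In this section $A\in\{0,1\}^{P\times J}$ is an arbitrary matrix with rows $A_c$.
We will apply the results to the matrix of Section~\ref{sec:def} and to its
transpose. For a real $v\ge1$, we say that $A$ has \emph{net exponent $v$} if the
following holds for all $a\in\Delta(J)$ and $0<\delta\le1$. There are at most
$(8e^2/\delta)^v$ rows such that every row differs from one of them on a set of
$a$-measure at most $\delta$.

\subsection{Derivatives of the mutual information}
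For $\pi\in\Delta^\circ(P)$ and $s\in(0,\infty)^J$, draw $c\sim\pi$ and observe
$Y=(\sqrt{s_j}\,A_{cj}+\Gamma_j)_{j\in J}$. Here $\Gamma$ is a standard Gaussian
vector independent of $c$. Let $I(s,\pi)$ be the mutual information of $c$ and
$Y$, in nats. Explicitly,
\[
 I(s,\pi)=-\sum_c\pi_c\,\E\ln\sum_{c'}\pi_{c'}
 \exp\sum_j\Bigl(\sqrt{s_j}\,(A_{c'j}-A_{cj})\Gamma_j
 -\tfrac12s_j(A_{c'j}-A_{cj})^2\Bigr).
\]
This function is smooth, since all derivatives of the integrand grow at most
polynomially in $\Gamma$, locally uniformly in $(s,\pi)$. We use the identities
\begin{equation}\label{eq:immse}
 \partial_{s_j}I=\tfrac12\E\bigl[(A_{cj}-\E[A_{cj}\mid Y])^2\bigr],\qquad
 \partial_{s_i}\partial_{s_j}I=-\tfrac12\E\bigl[\operatorname{Cov}(A_{ci},A_{cj}\mid Y)^2\bigr].
\end{equation}
The first is the vector form of the formula of Guo, Shamai, and
Verd\'u~\cite{GSV}. Both are the diagonal case of~\cite[Equation (18) and Theorem 2]{PP}.
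The entrywise square of a covariance matrix is positive semidefinite, so $I$ is
concave in $s$.

\begin{lemma}\label{lem:info}
Let $u=u(c)$ satisfy $\E u=0$, and put $\pi^t_c=\pi_c(1+tu(c))$. At $t=0$,
\begin{align*}
 \partial_t^2I(s,\pi^t)&=-\E\bigl[\E[u\mid Y]^2\bigr],\\
 \partial_t\partial_{s_j}I(s,\pi^t)&=\tfrac12\E\bigl[u\,(A_{cj}-\E[A_{cj}\mid Y])^2\bigr].
\end{align*}
If $A$ has net exponent $v$, then for $a\in\Delta^\circ(J)$ and $\lambda\ge v$,
\begin{equation}\label{eq:infobound}
 0\le I(\lambda a,\pi)\le v\bigl(5+\ln(\lambda/v)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Up to an additive constant, $I$ is the differential entropy of $Y$. If $p$ is the
density of $Y$ under $\pi$, its density under $\pi^t$ is $p\,(1+t\E[u\mid Y])$.
Differentiating twice gives the first formula.

By~\eqref{eq:immse}, $2\partial_{s_j}I(s,\pi^t)$ is the minimum over functions $g$
of $\E[(1+tu)(A_{cj}-g(Y))^2]$. The choice $g=\E[A_{cj}\mid Y]$ gives an affine
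function of $t$ that lies above this smooth function and touches it at $t=0$.
Their derivatives at zero agree, which is the second formula.

For~\eqref{eq:infobound}, take a net for $a$ at scale $\delta=v/\lambda$. Let $p_c$
be the law of $Y$ given $c$, and let $\bar p$ be the uniform mixture of these laws
over the net. Then $I\le\sum_c\pi_c\operatorname{KL}(p_c\|\bar p)$. If $c'$ is a
net point within $\delta$ of $c$, then
\[
 \operatorname{KL}(p_c\|\bar p)\le v\ln(8e^2/\delta)+\operatorname{KL}(p_c\|p_{c'})
 \le v\ln(8e^2/\delta)+\lambda\delta/2 .
\]
Finally, $\ln(8e^2)+1/2<5$.
\end{proof}

\subsection{The regularizer}
\begin{proposition}[Multiscale regularizer]\label{prop:regularizer}
Let $A$ have net exponent $v$, and let $L\ge1$ be an integer with
$2^Lv\ge\ln|P|$. Put $\ell=\ln(2+|J|/v)$. For every $\theta\ge1$ there is a smooth
function $R$ on $\Delta^\circ(P)\times\Delta^\circ(J)$ such that:
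\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item $R$ is concave in each of its two arguments;
\item $0\le R\le8/\sqrt\theta$;
\item $\pi^{\mathsf T}Aa+R(\pi,a)$ is $(802\,vL^2\ell\,\theta^{3/2})$-concave as a
function of $(\pi,a)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $\lambda_i=2^i\theta v$, $\gamma=\ell\sqrt\theta$, and
$\psi(x)=x\ln(1+1/(vx))$. Define
\[
 R(\pi,a)=\frac1L\left(\sum_{i=1}^L\frac{I(\lambda_ia,\pi)}{\lambda_i}
 +\frac{H(\pi)}{\lambda_{L+1}}\right)+\frac1\gamma\sum_{j\in J}\psi(a_j).
\]

\proofstep{Concavity and range.}
We have $\psi''(x)=-1/(x(1+vx)^2)$. Together with~\eqref{eq:immse} and
Lemma~\ref{lem:info}, this proves (i). By~\eqref{eq:infobound} and the choice of
$L$, the expression in parentheses is at most
\[
 \frac1\theta\Bigl(\sum_{i\ge1}2^{-i}(5+\ln\theta+i\ln2)+\frac12\Bigr)
 \le\frac{7+\ln\theta}\theta\le\frac7{\sqrt\theta}.
\]
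Jensen's inequality gives $\sum_j\psi(a_j)\le\ln(1+|J|/v)\le\ell$. All terms of $R$
are nonnegative, so (ii) follows.

\proofstep{A filtration.}
Fix $(\pi,a)$. Let $c\sim\pi$, let $\Gamma(\lambda)$ be an independent standard
Brownian motion in $\mathbb R^J$, and put
$Y_j(\lambda)=\lambda\sqrt{a_j}\,A_{cj}+\Gamma_j(\lambda)$. For $1\le i\le L$, let
$\mathcal F_i$ be generated by $Y(\lambda_1),\ldots,Y(\lambda_i)$. Let
$\mathcal F_0$ be trivial, and let $\mathcal F_{L+1}$ be generated by
$\mathcal F_L$ and $c$. Write $\E_i$ for conditional expectation given
$\mathcal F_i$.

The vector $Y(\lambda_i)/\sqrt{\lambda_i}$ is the output of the channel with
$s=\lambda_ia$. Given $Y(\lambda_i)$, the earlier path is a Brownian bridge
independent of $c$. So for $1\le i\le L$, conditioning a function of $c$ on
$\mathcal F_i$ is the same as conditioning it on this output.

\proofstep{The Hessian.}
On the functions $u(c)$ with $\E u=0$, define a Euclidean norm by
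\[
 \|u\|^2=\frac1L\sum_{i=1}^{L+1}\frac{\E[(\E_iu)^2]}{\lambda_i}.
\]
It is a norm because $\E_{L+1}u=u$. For $j\in J$ define the random variable
\[
 U_j=A_{cj}+\frac1{2L}\sum_{i=1}^L(A_{cj}-\E_iA_{cj})^2,
\]
and let the vector $z_j$ represent the functional $u\mapsto\E[uU_j]$ in this
Euclidean space. Let $Q(u,\xi)$ be the second derivative of
$\pi^{\mathsf T}Aa+R$ along $(\pi^t,a+t\xi)$ at $t=0$. By Lemma~\ref{lem:info} and
the concavity of $I$ in $s$,
\begin{equation}\label{eq:hessian}
\begin{aligned}
 Q(u,\xi)&\le-\|u\|^2+2\sum_j\xi_j\E[uU_j]+\frac1\gamma\sum_j\psi''(a_j)\xi_j^2\\
 &\le\Bigl\|\sum_j\xi_jz_j\Bigr\|^2-\frac1\gamma\sum_j\frac{\xi_j^2}{a_j(1+va_j)^2}.
\end{aligned}
\end{equation}
We next bound the weighted trace $\rho=\sum_ja_j\|z_j\|^2$ of the positive term.

\proofstep{One coordinate.}
For a random variable $U$, let $d_i(U)$ be its $L^2$ distance from the
$\mathcal F_i$-measurable variables. Each $d_i$ is a seminorm, and $d_i(U)$ is
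nonincreasing in $i$. Fix $j$, and write $x=A_{cj}$ and $x_l=\E_lx$. All these
variables take values in $[0,1]$. We claim that
\[
 d_i\bigl((x-x_l)^2\bigr)\le2d_i(x)\qquad(0\le i\le L,\ 1\le l\le L).
\]
If $l\le i$, then $(x_i-x_l)^2$ is $\mathcal F_i$-measurable and differs from
$(x-x_l)^2$ by at most $2|x-x_i|$. If $l>i$, then $(x-x_l)^2\le|x-x_l|$, so its
$L^2$ norm is at most $d_l(x)\le d_i(x)$. This proves the claim, and summing over
$l$ gives $d_i(U_j)\le2d_i(x)$.

The martingale difference $\E_iU_j-\E_{i-1}U_j$ has $L^2$ norm at most
$d_{i-1}(U_j)$. Since $\E u=0$ and $U_j$ is $\mathcal F_{L+1}$-measurable,
\[
 \E[uU_j]=\sum_{i=1}^{L+1}\E\bigl[(\E_iu)(\E_iU_j-\E_{i-1}U_j)\bigr].
\]
The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:zj}
 \|z_j\|^2\le4L\sum_{i=0}^{L}\lambda_{i+1}\,d_i(A_{cj})^2 .
\end{equation}

\proofstep{Summation over the scales.}
Put $e_i=\sum_ja_jd_i(A_{cj})^2$ and $f(\lambda)=I(\lambda a,\pi)$. A variable in
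$[0,1]$ has variance at most $1/4$, so $\lambda_1e_0\le\theta v/2$. For
$1\le i\le L$, equation~\eqref{eq:immse} gives $e_i=2f'(\lambda_i)$. Since $f$ is
concave,
\[
 \lambda_{i+1}e_i=8(\lambda_i-\lambda_{i-1})f'(\lambda_i)
 \le8\bigl(f(\lambda_i)-f(\lambda_{i-1})\bigr).
\]
These differences telescope. By~\eqref{eq:zj} and~\eqref{eq:infobound},
\[
 \rho\le4L\Bigl(\frac{\theta v}2+8v(5+\ln\theta+L\ln2)\Bigr)\le200\,\theta vL^2,
\]
where the last step uses $5+\ln\theta\le5\theta$.

\proofstep{Counting directions.}
Fewer than $v$ coordinates have $a_j>1/v$. Require $\xi_j=0$ at all of them. Then
\eqref{eq:hessian} gives
\[
 Q(u,\xi)\le\Bigl\|\sum_j\xi_jz_j\Bigr\|^2-\frac1{4\gamma}\sum_j\frac{\xi_j^2}{a_j}.
\]
By Lemma~\ref{lem:trace}, at most $4\gamma\rho$ further linear conditions on $\xi$
make the right side nonpositive. The total number of conditions is at most
$v+800vL^2\ell\theta^{3/2}$. Since $2\ell>1$, this proves (iii).
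\end{proof}

\section{Proof of the VC-dimension bound}\label{sec:upper}
We prove a version in which $v$ need only be an upper bound for the dimension.

\begin{proposition}\label{prop:upper}
There is an absolute constant $\kappa$ with the following property. Let
$C\subseteq\{\pm1\}^n$ be nonempty with $|C|\le m$, and let $v,x\ge1$ be real.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item If $\vc(C)\le v\le n$ and $\log|C|\le vx$, then
$\lr(C)\le\kappa v\log(2n/v)\log^2(2x)$.
\item If $\vc^*(C)\le v\le m$ and $\log n\le vx$, then
$\lr(C)\le\kappa v\log(2m/v)\log^2(2x)$.
\end{enumerate}
\end{proposition}
\begin{proof}
\proofstep{The net exponent.}
Let $A\in\{0,1\}^{C\times W}$ be as in Section~\ref{sec:def}. For integers
$0\le d\le v$ and $0<\delta\le1$ we have
$2e(d+1)(2e/\delta)^d\le(8e^2/\delta)^v$. Two rows of $A$ differ exactly at the
literals over the points where the two concepts differ. So in case (i),
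Theorem~\ref{thm:haussler}, applied to the marginal distribution on $[n]$, shows
that $A$ has net exponent $v$. The rows of $A^{\mathsf T}$ form two classes of VC
dimension $\vc^*(C)$, one for each sign. So in case (ii), the union of two nets
shows that $A^{\mathsf T}$ has net exponent $v$.

Put $L=\lceil\log(2x)\rceil$. Then $2^Lv\ge2vx$, which is at least $\ln|C|$ in
case (i) and at least $1+\log n\ge\ln|W|$ in case (ii). Apply
Proposition~\ref{prop:regularizer} to $A$ or to $A^{\mathsf T}$, respectively, and
put $k_0=802vL^2\ell$. For an integer $k\ge k_0$ take $\theta=(k/k_0)^{2/3}$. In
both cases we obtain a $k$-concave function $\Psi(\pi,a)$ on
$\Delta^\circ(C)\times\Delta^\circ(W)$ that is concave in $\pi$ and satisfies
\[
 0\le\Psi(\pi,a)-\pi^{\mathsf T}Aa\le8(k_0/k)^{1/3}.
\]

\proofstep{Maximizing over the concepts.}
For $0<\eta<1$ put
\[
 \Psi_\eta(\pi,a)=\Psi(\pi,a)+\eta\sum_c\ln\pi_c,\qquad
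 E_\eta(a)=\max_{\pi\in\Delta^\circ(C)}\Psi_\eta(\pi,a).
\]
The function $\Psi_\eta$ is $k$-concave. It tends to $-\infty$ as $\pi$ approaches
the boundary, and its Hessian in $\pi$ is negative definite. So there is a unique
maximizer $\pi(a)$, and it is smooth by the implicit function theorem. The
derivative of $\Psi_\eta$ in $\pi$ vanishes there. Hence the Hessian of $E_\eta$ is
the pullback of the Hessian of $\Psi_\eta$ under the linear map
$\xi\mapsto(\pi'(a)\xi,\xi)$, and $E_\eta$ is $k$-concave.

We have $E_\eta\le F+8(k_0/k)^{1/3}$. For a lower bound, mix a concept attaining
$F(a)$ with the uniform distribution on $C$, with weights $1-\eta$ and $\eta$. This
gives $E_\eta\ge F-\eta-\eta m\ln(m/\eta)$. Letting $\eta\to0$, we obtain
\[
 \alpha_k(F)\le8(k_0/k)^{1/3}\qquad(k\ge k_0).
\]

\proofstep{The dyadic sum.}
For $q=\lceil80^3k_0\rceil$,
\[
 \sum_{i\ge0}\alpha_{2^iq}(F)\le\frac{1}{10(1-2^{-1/3})}<\frac12 .
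\]
Theorem~\ref{thm:transfer}, with $G=F$ and $\tau=1/2$, gives
$\lr(C)\le q+2=O(vL^2\ell)$. Finally $L\le2\log(2x)$, while $\ell\le2\ln(2n/v)$ in
case (i) and $\ell\le2\ln(2m/v)$ in case (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $v\le\min\{n,\log m\}$ and $v^*\le\min\{m,\log n\}$. Apply
Proposition~\ref{prop:upper}(i) with $x=(\log m)/v$. Apply part (ii) with $v^*$ in
place of $v$ and $x=(\log n)/v^*$.
\end{proof}

\section{Hanner matrices and the extremal values}\label{sec:hanner}
Hanner polytopes are generated from a segment by products and free sums. We use the
following facts from~\cite[Section 12]{Z}; the polytopes and their face counts go
back to~\cite{FLM}.
\begin{enumerate}[label=(H\arabic*),leftmargin=3em]
\item A Hanner polytope of dimension $d$ with $2m$ facets and $2n$ vertices gives an
$m\times n$ sign matrix with list number at least $d/2$. The polar polytope is again
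a Hanner polytope, and it gives the transposed matrix.
\item Under free sums, dimensions and numbers of vertices add, and numbers of facets
multiply.
\item For each $t\in\{1,2,4,\ldots\}$ there is a Hanner polytope of dimension $t^2$
with $2^{2t-1}$ vertices and $2^{3t-2}$ facets.
\end{enumerate}

\begin{lemma}\label{lem:hanner}
Let $1\le y\le N$ and $b=\min\{y,\log(2N/y)\}$. There is a sign matrix with at most
$2^y$ rows and at most $N$ columns such that both it and its transpose have list
number at least $yb/72$.
\end{lemma}
\begin{proof}
The free sum of $r$ copies of the polytope in (H3) has dimension $rt^2$. Its matrix
has $2^{r(3t-2)-1}$ rows and $r4^{t-1}$ columns. If $b<3$, take $t=1$ and
$r=\lfloor y\rfloor$. The size conditions hold, and the dimension is at least
$y/2\ge yb/6$.

If $b\ge3$, let $t$ be the largest power of two not exceeding $b/3$, and let
$r=\lfloor y/(3t)\rfloor\ge y/(6t)$. There are at most $2^y$ rows and at most
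$y2^b/12\le N$ columns. The dimension is at least $yt/6\ge yb/36$. In both cases
(H1) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extremal}]
\proofstep{Part (i), upper bound.}
Let $C$ be the row class. If $n\le m$, then $|C|\le\min\{m,2^n\}$, so
$\vc(C)\le\log|C|\le y$. Apply Proposition~\ref{prop:upper}(i) with $v=y$ and $x=1$.
If $m\le n$, delete repeated columns. At most $\min\{n,2^m\}=2^y$ columns remain, so
$\vc^*(C)\le y$. Apply Proposition~\ref{prop:upper}(ii) with $v=y$ and $x=1$. In both
cases $\lr(C)\le\kappa y\log(2N/y)$.

\proofstep{Part (i), lower bound.}
We have $y\ge\max\{1,\log N\}$, so $\log(2N/y)\le2y$. Hence $b\ge\frac12\log(2N/y)$
in Lemma~\ref{lem:hanner}. Since $2^y\le\max\{m,n\}$, the matrix of that lemma or its
transpose can be enlarged to size $m\times n$ by repetitions. Its list number is at
least $y\log(2N/y)/144$.

\proofstep{Part (ii).}
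The Sauer--Shelah inequality gives $\log|C|\le v\log(en/v)\le2vs$, so the upper bound
is Proposition~\ref{prop:upper}(i) with $x=2s$.

For the lower bounds, a matrix with at most $2^v$ rows has VC dimension at most $v$,
and columns can be repeated to reach $n$. If $v\ge s$, apply Lemma~\ref{lem:hanner}
with $y=v$ and $N=n$. If $v\ge\log(2s)$, take the free sum of
$r=\lfloor v/\log(2s)\rfloor$ cubes of dimension $\lfloor s\rfloor$. It has at most
$(2s)^r\le2^v$ facets and at most $v2^s=2n$ vertices. Its dimension is
$r\lfloor s\rfloor\ge vs/(4\log(2s))$, and (H1) applies.
\end{proof}

\end{document}
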